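# THE PARETO POINT SELECTED BY THE SEQUENTIAL UPPER APPROXIMATION METHOD IS HARD TO PREDICT ON STRONGLY CONVEX QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit of the sequential upper approximation method of Fadil, Ghazi and Roubi, run in exact arithmetic with the quadratic approximations given by the descent lemma. Suppose that the objectives and constraints are quadratic, that their Hessians have eigenvalues in $[1/\kappa,1]$, and that Slater's condition holds. The iterates then converge linearly to a Pareto minimum. We show that determining which one is intractable, already for two objectives and fixed numbers of variables and constraints. On one fixed problem, it is undecidable whether a given rational starting point leads to the origin. When the problem is part of the input, approximating the limit within $1/5$ is EXPTIME-hard. On a family with coefficients polynomially bounded in $\kappa$, every algebraic computation tree needs $\Omega(\kappa)$ operations for this accuracy, while the method itself needs $O(\kappa)$ iterations.

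**Keywords.** Computational complexity; Moving balls approximation; Multiobjective minimization; Successive upper approximation methods; Undecidability.

**2020 Mathematics Subject Classification.** 90C29, 90C60, 65K05.

## 1. Introduction

A multiobjective program (MOP) usually has a continuum of Pareto minima, which represent different compromises between the criteria. Descent methods require no weights from the user, so the compromise is chosen by the iteration itself. One would therefore like to know which Pareto minimum a given starting point leads to.

Fadil, Ghazi and Roubi [9] proposed a descent method for constrained MOP in which objectives and constraints are replaced by upper approximations. It extends the inner approximation scheme of Marks and Wright [14] and the moving balls method of Auslender et al. [2]. They prove that each objective value converges [9, Proposition 5.1] and that cluster points satisfy multiplier conditions [9, Theorem 5.2]. In experiments that include convex quadratic problems, they observe that the solution depends on the starting point.

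Stronger convergence results are known for related methods. Bolte and Pauwels [4] prove convergence, with rates, of the scalar moving balls method for semialgebraic data under a constraint qualification. Tanabe et al. [19] obtain rates for a multiobjective proximal gradient method, and Chen et al. [6] analyze majorization-minimization for unconstrained vector problems. Sampaio [16] gives lower bounds for reaching Pareto stationarity. Svaiter [18] shows that the multiobjective steepest descent direction is Hölder continuous but need not be Lipschitz continuous. These results do not identify the point selected.

The difficulty of predicting a particular algorithm has been studied elsewhere. Goldberg et al. [11] prove PSPACE-completeness for the equilibria found by the Lemke–Howson algorithm. Disser and Skutella [7] and Fearnley and Savani [10] obtain NP-hardness and PSPACE-completeness results for the simplex method. Chatziafratis et al. [5] encode polynomial-space computations in online gradient descent. In these constructions the dimension grows with the input. In fixed dimension, piecewise linear maps can simulate Turing machines, as shown by Moore [15] and by Siegelmann and Sontag [17].

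We show that such maps can be run inside the method of [9], with the approximations of [9, Example 3.2] and in exact arithmetic. Our problems have two objectives, strongly convex quadratic data with condition number at most $\kappa$, and a Slater point. Their coefficients are $O(\kappa^7)$. With the numbers of variables and constraints fixed, we obtain the following results.

- On one fixed problem, it is undecidable whether the limit is the origin (Theorem 5.1).
- Approximating the limit within $1/5$ is EXPTIME-hard. For no $\varepsilon>0$ can it be done in time $\kappa^{1-\varepsilon}$ times a polynomial in the input size (Theorem 5.2). No unproved complexity hypothesis is used.
- Along a segment of starting points, the limit can oscillate $2^{\Omega(\kappa)}$ times with amplitude at least $1/2$. Approximating it then takes $\Omega(\kappa)$ real arithmetic operations, which matches the $O(\kappa)$ iterations of the method (Theorem 5.3).

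To our knowledge, these are the first results of this kind for a descent method on convex quadratic problems. Two objectives are necessary, since with one objective the limit is the unique minimizer.

The paper is organized as follows. Section 2 recalls the algorithm and proves linear convergence. Section 3 encodes piecewise linear maps by quadratic functions. Section 4 shows that the algorithm follows this encoding. The lower bounds are derived in Section 5.

## 2. Sequential Upper Bounding Algorithm for Strongly Convex MOP

Consider the problem

$$\inf_{x\in X}\big[f(x):=(f_1(x),\dots,f_m(x))\big],\qquad X=\{x\in\mathbb R^n\mid h_j(x)\le0,\ j=1,\dots,p\}.\tag{P}$$

A point $\bar x\in X$ is a Pareto minimum if no $x\in X$ satisfies $f(x)\le f(\bar x)$ componentwise with $f(x)\neq f(\bar x)$. A point is strictly feasible if all $h_j$ are negative there. We write $\|\cdot\|$ for the Euclidean norm and $\lambda_+=\max\{\lambda,0\}$.

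**Definition 2.1.** Problem (P) belongs to $\mathcal Q(\kappa)$ if it has a strictly feasible point and all $f_i,h_j$ are quadratic functions whose Hessians have eigenvalues in $[1/\kappa,1]$.

For such problems, the approximations of [9, Example 3.2] with Lipschitz constants equal to $1$ are

$$\mathscr U_i(x,y)=\langle\nabla f_i(y),x-y\rangle+\tfrac12\|x-y\|^2,$$

$$\mathscr H_j(x,y)=h_j(y)+\langle\nabla h_j(y),x-y\rangle+\tfrac12\|x-y\|^2.$$

They satisfy $\mathscr U_i(x,y)\ge f_i(x)-f_i(y)$ and $\mathscr H_j(x,y)\ge h_j(x)$. Put $\mathscr U=\max_i\mathscr U_i$ and $\mathscr H=\max_j\mathscr H_j$. For $y\in X$, let $y^+$ be the unique solution of

$$\min_x\ \{\mathscr U(x,y)\mid\mathscr H(x,y)\le0\}.\tag{$AP_y$}$$

**Algorithm 1** ([9]). Given $x^0\in X$, set $x^{k+1}=(x^k)^+$ for $k=0,1,\dots$.

The stopping test of [9] holds exactly when $x^{k+1}=x^k$, and the sequence is then constant. Since $y$ is feasible for $(AP_y)$, we have

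$$x^{k+1}\in X,\qquad f_i(x^{k+1})-f_i(x^k)\le\mathscr U(x^{k+1},x^k)\le0.\tag{2.1}$$

**Lemma 2.1.** *Let (P) belong to $\mathcal Q(\kappa)$ and let $y\in X$. There are $\alpha_i\ge0$ with sum $1$ and $\mu_j\ge0$ such that, with $\mu=\sum_j\mu_j$,*

$$\sum_i\alpha_i\mathscr U_i(x,y)+\sum_j\mu_j\mathscr H_j(x,y)=\mathscr U(y^+,y)+\frac{1+\mu}2\|x-y^+\|^2\quad\text{for all }x.\tag{2.2}$$

*Moreover, $\alpha_i=0$ whenever $\mathscr U_i(y^+,y)<\mathscr U(y^+,y)$.*

*Proof.* Let $\tilde x$ be strictly feasible. By convexity, for small $\lambda>0$,

$$\mathscr H_j(y+\lambda(\tilde x-y),y)\le\lambda h_j(\tilde x)+\tfrac12\lambda^2\|\tilde x-y\|^2<0.$$

Thus $(AP_y)$ satisfies Slater's condition and has KKT multipliers. The left side of (2.2) is its Lagrangian. This is a quadratic function with Hessian $(1+\mu)I$, minimizer $y^+$ and minimum $\mathscr U(y^+,y)$. □

The next proof adapts the usual distance estimate for strongly convex objectives (compare [19]) to approximated constraints.

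**Proposition 2.1.** *If (P) belongs to $\mathcal Q(\kappa)$, then Algorithm 1 converges to a Pareto minimum $\bar x$, and*

$$\|x^k-\bar x\|^2\le(1-1/\kappa)^k\|x^0-\bar x\|^2.$$

*Proof.* Let $x\in X$ satisfy $f(x)\le f(x^k)$ for all $k$. By strong convexity, the left side of (2.2) with $y=x^k$ is at most

$$\sum_i\alpha_i\big(f_i(x)-f_i(x^k)\big)+\sum_j\mu_jh_j(x)+\frac{1+\mu}2\Big(1-\frac1\kappa\Big)\|x-x^k\|^2.$$

The first sum is at most $\mathscr U(x^{k+1},x^k)$ by (2.1), and the second is nonpositive. Hence

$$\|x-x^{k+1}\|^2\le(1-1/\kappa)\|x-x^k\|^2.$$

Since $X$ is compact, the sequence has a cluster point $\bar x$, and by (2.1) this estimate applies to it. It also applies to any $x\in X$ with $f(x)\le f(\bar x)$. Such a point must therefore equal $\bar x$. □

## 3. Quadratic Encoding of Piecewise Linear Maps

**Definition 3.1.** A *circuit* consists of rational linear forms $\ell_g(a,z_1,\dots,z_{g-1})$, $g=1,\dots,G$, where $a\in\mathbb R^r$, and a rational linear map $B:\mathbb R^r\times\mathbb R^G\to\mathbb R^r$. Its gate values and its transition map are

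$$Z_g(a)=\big(\ell_g(a,Z_1(a),\dots,Z_{g-1}(a))\big)_+,\qquad\Phi(a)=B(a,Z(a)).$$

An input $\xi$ is *admissible* if its orbit $\xi^k=\Phi^k(\xi)$ stays in $[0,2]^r$ and $Z_G(\xi^k)\in\{0,1\}$ for all $k\ge0$. Its *signal time* $T(\xi)$ is the first $k$ with $Z_G(\xi^k)=1$, or $\infty$ if there is none.

The maps $Z$ and $\Phi$ are positively homogeneous. We will use two examples.

**Example 3.1.** For $a=(a_0,a_1)$, take

$$Z_1=(2a_1-a_0)_+,\quad Z_2=(4a_1-4Z_1)_+,\quad Z_3=(a_1-a_0)_+,\quad\Phi(a)=(a_0,Z_2).$$

Then $\Phi(1,\lambda)=(1,\psi(\lambda))$, where $\psi(\lambda)=(2-|4\lambda-2|)_+$ is a tent map. The last gate equals $0$ for $\lambda\in[0,1]$ and $1$ for $\lambda=2$.

**Example 3.2.** We recall the encoding of Turing machines from [17]. A multitape machine $M$ can be simulated, with a constant factor slowdown, by a finite control with finitely many binary stacks. Make the halting states absorbing. Represent the control state by a unit coordinate vector, and a stack $\omega_1\dots\omega_l$ by

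$$\sigma=\sum_{i=1}^l(2\omega_i+1)4^{-i}\in[0,1).$$

Let $\operatorname{sat}(\lambda)=\lambda_+-(\lambda-1)_+$. Then $\operatorname{sat}(4\sigma)$ indicates that the stack is nonempty, and $\operatorname{sat}(4\sigma-2)$ indicates that its top symbol is $1$. Pushing $\omega$ gives $(\sigma+2\omega+1)/4$. Popping gives $4\sigma-\operatorname{sat}(4\sigma)-2\operatorname{sat}(4\sigma-2)$.

The product of a bit $\beta$ and a number $\lambda\in[0,1]$ is $(\beta+\lambda-1)_+$. We can therefore compute the indicator of each transition rule, multiply it by the configuration that the rule prescribes, and sum over the rules. An extra coordinate equal to $1$ makes all affine forms linear. Finally, let the last gate copy the coordinate of the accepting state.

We obtain a circuit depending only on $M$. Each word gives a rational admissible input $\xi$, computable in polynomial time. If $M$ does not accept the word, then $T(\xi)=\infty$. If it accepts in $\nu$ steps, then $T(\xi)\le C_M(\nu+1)$ for a constant $C_M$.

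For the rest of this section and in Section 4, we fix a circuit. **Constants implied by $O(\cdot)$ depend only on this circuit.**

We first evaluate the gates by linear inequalities and a linear cost, in the spirit of [8]. Put

$$V(a,z)=\sum_{g=1}^G\max\{0,\,-z_g,\,\ell_g(a,z)-z_g\}.$$

Then $V\ge0$ and $V(a,Z(a))=0$.

**Lemma 3.1.** *There is a rational linear form $c$ such that, for all $a,a^*\in\mathbb R^r$ and $z\in\mathbb R^G$,*

$$c\big(z-Z(a^*)\big)\ge\|z-Z(a^*)\|-O\big(\|a-a^*\|+V(a,z)\big).$$

*Proof.* Put $e=z-Z(a^*)$, and let $\Lambda$ be an integer bounding the norms of the forms $\ell_g$. Since $z_g+V(a,z)\ge(\ell_g(a,z))_+$, we have

$$(-e_g)_+\le V(a,z)+\Lambda\|a-a^*\|+\Lambda\sum_{l<g}|e_l|.$$

Define $c_l=1+2\Lambda\sum_{g>l}c_g$ by downward induction, and let $c(e)=\sum_gc_ge_g$. Using $e_g=|e_g|-2(-e_g)_+$, we get

$$c(e)\ge\sum_l|e_l|-2\Big(\sum_gc_g\Big)\big(V(a,z)+\Lambda\|a-a^*\|\big).\qquad\square$$

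Next we must pass the output of the circuit to the following iteration. The subproblem sees the constraints through their linearizations, so we look for quadratic equations whose Newton steps perform this transfer. It is known that Newton's method can behave irregularly near a singular root [12]. Here we need to prescribe its behavior exactly.

Let $0<\delta\le1/6$, and put

$$\theta=1-\delta,\qquad\delta_i=1-\theta^i\quad(i=1,2,3).$$

Thus $\delta_1=\delta$ and $\delta\le\delta_i\le i\delta$. The variables are

$$w=(t,\tilde w),\qquad t\in\mathbb R^3,\qquad\tilde w=(a,z,u,v)\in\mathbb R^r\times\mathbb R^G\times\mathbb R^r\times\mathbb R^r.$$

Let $b=b(a,z)=\delta_3a-\theta^3B(a,z)$. Define a quadratic map $E=(E_1,\dots,E_6)$, whose last three blocks take values in $\mathbb R^r$, by

$$\begin{aligned}
E_1&=\theta^2t_1^2-(2\theta-1)t_2,&E_4&=u-t_1b,\\
E_2&=\theta^3t_1t_2-(\theta^2+\theta-1)t_3,&E_5&=v-t_2b,\\
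E_3&=(2\theta^2-1)t_1t_3-(\theta^3+\theta-1)t_2^2,\qquad&E_6&=\delta t_3(\delta\delta_2a+b)-t_2u+\theta t_1v.
\end{aligned}$$

For an admissible input $\xi$, define the *target sequence* $w^k$, $k\ge0$, by

$$\begin{gathered}
t_i^k=\theta^{ik},\qquad a^k=\delta^7\theta^{3k}\xi^k,\qquad z^k=Z(a^k),\\
u^k=\theta^{k-1}(b^k-\delta b^{k-1}),\qquad v^k=\theta^{2k-2}(b^k-\delta_2b^{k-1}),
\end{gathered}\tag{3.1}$$

where $b^k=b(a^k,z^k)$ for $k\ge0$ and $b^{-1}=0$. Homogeneity and admissibility give

$$b^k=\delta_3a^k-a^{k+1},\qquad\|\tilde w^k\|=O(\delta^7\theta^{3k}).\tag{3.2}$$

For a polynomial map $g$, write $g_{[k]}(w)=g(w^k)+g'(w^k)(w-w^k)$ for its linearization at $w^k$.

**Lemma 3.2.** *For every $k\ge0$, we have $E_{[k]}(w^{k+1})=0$.*

*Proof.* Put $\tau=\theta^k$ and $Ng=g_{[k]}(w^{k+1})$. If $\lambda$ is a linear function of $w$ with values $\lambda^k=\lambda(w^k)$, then

$$N\lambda=\lambda^{k+1},\qquad N(t_i\lambda)=\tau^i(\lambda^{k+1}-\delta_i\lambda^k).$$

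In particular, $N(t_it_j)=\tau^{i+j}(\theta^i+\theta^j-1)$. These formulas and (3.1) give $NE_1=\dots=NE_5=0$. They also give

$$\begin{aligned}
N(t_2u)&=\tau^3\big[b^{k+1}-\delta b^k-\theta^{-1}\delta_2(b^k-\delta b^{k-1})\big],\\
N(\theta t_1v)&=\tau^3\big[\theta b^{k+1}-\theta\delta_2b^k-\theta^{-1}\delta(b^k-\delta_2b^{k-1})\big].
\end{aligned}$$

The terms in $b^{k-1}$ cancel on subtraction. Using $\delta_2=\delta(1+\theta)$, we obtain

$$N(t_2u-\theta t_1v)=\delta\tau^3\big[b^{k+1}-(\delta+\delta_2)b^k\big].$$

Since $\delta+\delta_2-\delta_3=\delta\delta_2$, it follows that

$$NE_6=\delta^2\delta_2\tau^3\big(a^{k+1}-\delta_3a^k+b^k\big),$$

which vanishes by (3.2). □

The linearized equations also determine the next point, up to the gate values.

**Lemma 3.3.** *For any $w$, put $e=w-w^{k+1}$, $\rho=\|E_{[k]}(w)\|_1$ and $\tau=\theta^k$. The blocks of $e$ satisfy*

$$\|e_t\|+\|e_a\|=O(\delta^{-3}\tau^{-3}\rho),\qquad\|e_u\|+\|e_v\|=O(\rho+\|e_a\|+\|e_z\|).$$

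*Proof.* By Lemma 3.2, $E_{[k]}(w)=E'(w^k)e$. The Jacobian of $(E_1,E_2,E_3)$ at $t^k$ is

$$\operatorname{diag}(\tau^2,\tau^3,\tau^4)\,A\,\operatorname{diag}(\tau^{-1},\tau^{-2},\tau^{-3}),$$

where

$$A=\begin{pmatrix}2\theta^2&1-2\theta&0\\\theta^3&\theta^3&1-\theta-\theta^2\\2\theta^2-1&2(1-\theta-\theta^3)&2\theta^2-1\end{pmatrix}.$$

Expansion along the last row gives

$$\det A=(2\theta^2-1)(2\theta^5+2\theta^4+\theta^3+\theta^2-3\theta+1)-4\theta^2(\theta^5+\theta^4-2\theta+1)=(\theta-1)^3.$$

Hence $\|A^{-1}\|=O(\delta^{-3})$, which proves the bound on $e_t$. Together with (3.2), this yields

$$\|\tilde w^k\|\,\|e_t\|=O(\rho).\tag{3.3}$$

Put $e_b=b(e_a,e_z)$. By (3.3), the last three blocks of $E'(w^k)e$ give

$$e_u=\tau e_b+O(\rho),\qquad e_v=\tau^2e_b+O(\rho),$$

$$\delta\tau^3(\delta\delta_2e_a+e_b)-\tau^2e_u+\theta\tau e_v=O(\rho).$$

The first two relations prove the bound on $e_u$ and $e_v$. When they are substituted into the third, the coefficient of $e_b$ is $\tau^3(\delta-1+\theta)=0$. Thus $\delta^2\delta_2\tau^3e_a=O(\rho)$, which proves the bound on $e_a$. □

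We combine these ingredients in the penalty function

$$\Pi(w)=\delta^2\big(\|E(w)\|_1+V(a,z)\big)+\delta^6t_3\,c(z)+(\delta^{-7}z_G-t_1)_+.\tag{3.4}$$

This is a finite sum of maxima of polynomials of degree at most two. Choosing one polynomial from each maximum and adding, we obtain

$$\Pi=\max_{1\le j\le p}g_j,$$

where $p$ depends only on the circuit. Each $g_j$ vanishes at the origin and has Hessian $O(\delta^2)$. The function $\Pi_k=\max_j(g_j)_{[k]}$ is obtained from (3.4) by replacing $E$ and $t_3c(z)$ with their linearizations at $w^k$.

**Proposition 3.1.** *There is $\gamma>0$, depending only on the circuit, such that for all sufficiently small $\delta$, all admissible inputs, all $k\ge0$ and all $w$,*

$$\Pi_k(w)-\Pi_k(w^{k+1})\ge\gamma\,\delta^6\theta^{3k}\|w-w^{k+1}\|.$$

*Proof.* We use the notation of Lemma 3.3. At $w^{k+1}$, both $E_{[k]}$ and $V$ vanish. So does the last term of (3.4), because

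$$\delta^{-7}z_G^{k+1}\le\theta^{3(k+1)}\le t_1^{k+1}.$$

Therefore

$$\delta^{-2}\big(\Pi_k(w)-\Pi_k(w^{k+1})\big)\ge\rho+V(a,z)+\delta^4\big(\tau^3c(e_z)+c(z^k)e_{t_3}\big).$$

By (3.3), $c(z^k)e_{t_3}=O(\rho)$. Lemma 3.1 with $a^*=a^{k+1}$ and Lemma 3.3 give

$$\tau^3c(e_z)\ge\tau^3\|e_z\|-O\big(\delta^{-3}\rho+V(a,z)\big).$$

For small $\delta$, we conclude that

$$\delta^{-2}\big(\Pi_k(w)-\Pi_k(w^{k+1})\big)\ge\tfrac12\rho+\delta^4\tau^3\|e_z\|.$$

Finally, Lemma 3.3 shows that $\delta^4\tau^3\|e\|=O(\rho+\delta^4\tau^3\|e_z\|)$. □

## 4. Simulation by the Sequential Upper Bounding Algorithm

We add one variable $s$, so that $x=(s,w)\in\mathbb R^n$ with $n=4+3r+G$. Put

$$Q(w)=\tfrac12\sum_{i=1}^3\delta_it_i^2+\tfrac14\|\tilde w\|^2.$$

Let $(P_\delta)$ be the problem with the two objectives

$$f_1(x)=s+\tfrac12s^2+Q(w),\qquad f_2(x)=f_1(x)-2\delta^{-7}z_G,$$

and the constraint functions

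$$h_j(x)=\tfrac12s^2-s+Q(w)+g_j(w),\qquad j=1,\dots,p.$$

Its coefficients are fixed polynomials in $\delta$ and $1/\delta$ over $\mathbb Q$, and they are $O(\delta^{-7})$. The problem does not depend on the input $\xi$, which enters only through the starting point

$$x^0(\xi)=(4\delta,w^0).$$

Throughout this section, $0<\delta\le\delta_0$, where $\delta_0$ is sufficiently small and depends only on the circuit.

**Lemma 4.1.** *Problem $(P_\delta)$ belongs to $\mathcal Q(2/\delta)$, and every $x\in X$ satisfies*

$$s\ge(\delta^{-7}z_G-t_1)_+,\qquad f_1(x)\ge s+\tfrac\delta2\|x\|^2.\tag{4.1}$$

*In particular, the origin is the unique minimizer of $f_1$ on $X$. For every admissible $\xi$, the point $x^0(\xi)$ is strictly feasible, and all iterates started from it satisfy*

$$f_1(x)\le8\delta,\qquad0\le s\le8\delta,\qquad\|x\|\le4.\tag{4.2}$$

*Proof.* The Hessian of $Q$ has eigenvalues in $[\delta,1/2]$, and that of $g_j$ is $O(\delta^2)$. Hence the Hessians of $f_i$ and $h_j$ have eigenvalues in $[\delta/2,1]$. Also, $h_j(1,0)=-1/2$ and $h_j(0,0)=0$.

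For small $\delta$ we have $Q(w)+\delta^6t_3c(z)\ge\frac\delta4\|w\|^2$, and so

$$Q(w)+\Pi(w)\ge\tfrac\delta4\|w\|^2+(\delta^{-7}z_G-t_1)_+.\tag{4.3}$$

Feasibility means that $s-\frac12s^2\ge Q(w)+\Pi(w)$. This gives the first inequality in (4.1). The second follows from the definition of $f_1$.

Next, $Q(w^0)\le3\delta+O(\delta^2)$ and $\Pi(w^0)=O(\delta^2)$, because the last term of (3.4) vanishes at $w^0$. Thus $x^0(\xi)$ is strictly feasible and $f_1(x^0(\xi))\le8\delta$. Now (2.1) and (4.1) give (4.2). □

The constraints make the iterates follow the target sequence until the signal occurs.

**Proposition 4.1.** *Let $\xi$ be admissible, and start Algorithm 1 at $x^0(\xi)$. For every integer $k\le T(\xi)$, we have $x^k=(s^k,w^k)$, where $w^k$ is given by (3.1) and $s^k=O(\delta\theta^{2k})$.*

*Proof.* The assertion holds for $k=0$. Assume it for some $k<T(\xi)$, so that $z_G^k=0$. Put $\tau=\theta^k$ and

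$$q(w)=\langle\nabla Q(w^k),w-w^k\rangle+\tfrac12\|w-w^k\|^2.$$

The functions of the subproblem are

$$\begin{aligned}
\mathscr U(x,x^k)&=s+\tfrac12s^2+q(w)+2\delta^{-7}(-z_G)_++\text{const},\\
\mathscr H(x,x^k)&=\tfrac12s^2-s+Q(w^k)+q(w)+\Pi_k(w).
\end{aligned}$$

Let $R=Q(w^k)+q(w^{k+1})+\Pi_k(w^{k+1})$. The upper approximation property and (4.3) give

$$R\ge Q(w^{k+1})+\Pi(w^{k+1})\ge0.$$

On the other hand, $Q(w^k)=O(\delta\tau^2)$, and both $\nabla Q(w^k)$ and $w^{k+1}-w^k$ are $O(\delta\tau)$. Only the linearization of $\delta^6t_3c(z)$ contributes to $\Pi_k(w^{k+1})$, and it is $O(\delta\tau^2)$ by (3.2). Hence $R=O(\delta\tau^2)$.

Define

$$\hat s=1-\sqrt{1-2R}\in[0,2R],\qquad\hat x=(\hat s,w^{k+1}),\qquad\mu=\frac{1+\hat s}{1-\hat s}\ge1.$$

Then $\mathscr H(\hat x,x^k)=0$. It suffices to show that $\hat x$ minimizes $\mathscr U(\cdot,x^k)+\mu\mathscr H(\cdot,x^k)$ on $\mathbb R^n$. Up to a constant, this function equals

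$$\big[s+\tfrac12s^2+\mu(\tfrac12s^2-s)\big]+\big[2\delta^{-7}(-z_G)_+\big]+\big[(1+\mu)q(w)+\mu\Pi_k(w)\big].$$

The first bracket is minimized at $\hat s$ by the choice of $\mu$. The second is minimized at $w^{k+1}$ because $z_G^{k+1}\ge0$.

For the third, consider

$$\nabla q(w^{k+1})=\nabla Q(w^k)+w^{k+1}-w^k.$$

Its $t_i$-component is $(\delta_i+\theta^i-1)\tau^i=0$. Its remaining block is $\tilde w^{k+1}-\frac12\tilde w^k=O(\delta^7\tau^3)$. We now use the convexity of $q$, the inequality $1+\mu\le2\mu$, and Proposition 3.1. The value of the third bracket at $w$ exceeds its value at $w^{k+1}$ by at least

$$\mu\big(\gamma\delta^6-O(\delta^7)\big)\tau^3\|w-w^{k+1}\|\ge0.$$

Thus $\hat x$ solves the subproblem, and $x^{k+1}=\hat x$. □

The second objective keeps a permanent record of the signal.

**Proposition 4.2.** *If $\xi$ is admissible, the coordinate $z_G$ is nondecreasing along the whole sequence generated from $x^0(\xi)$.*

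*Proof.* Let $y$ and $y^+$ be consecutive iterates. Differentiating (2.2) at $y^+$ gives

$$\sum_i\alpha_i\nabla f_i(y)+\sum_j\mu_j\nabla h_j(y)+(1+\mu)(y^+-y)=0.\tag{4.4}$$

Let $s^+$ be the $s$-coordinate of $y^+$. The $s$-component of (4.4) reads $1+s^+=\mu(1-s^+)$. Hence $\mu\le3/2$ by (4.2).

Suppose that $z_G$ strictly decreases in this step. Then $\mathscr U_1(y^+,y)<\mathscr U_2(y^+,y)$, so $\alpha_2=1$. Since $\|y\|\le4$, we have

$$\frac{\partial f_2}{\partial z_G}(y)=-2\delta^{-7}+O(1),\qquad\frac{\partial h_j}{\partial z_G}(y)\le\delta^{-7}+O(1).$$

The $z_G$-component of the left side of (4.4) is therefore at most $-\frac12\delta^{-7}+O(1)$. This is negative for small $\delta$, a contradiction. □

We can now read the behavior of the circuit from the limit.

**Theorem 4.1.** *Fix a circuit and let $0<\delta\le\delta_0$. Let $\xi$ be admissible, and let $\bar x$ be the limit of Algorithm 1 on $(P_\delta)$ started at $x^0(\xi)$.*

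1. *If $T(\xi)=\infty$, then $\bar x=0$ and $f(\bar x)=(0,0)$.*
2. *If $T(\xi)<\infty$, then $\bar x\ne0$ and $f_1(\bar x)>0$.*
3. *If $T(\xi)\le1/(12\delta)$, then $\|\bar x\|\ge1/2$ and $f_2(\bar x)\le-1$.*

*In all cases, $\|x^k-\bar x\|\le1/5$ for $k\ge8\kappa$, where $\kappa=2/\delta$.*

*Proof.* Item 1 follows from Proposition 4.1, (3.1) and (3.2).

If $T=T(\xi)$ is finite, Propositions 4.1 and 4.2 give

$$\bar z_G\ge z_G^T=\delta^7\theta^{3T}>0.$$

With (4.1), this proves Item 2.

If $T\le1/(12\delta)$, then $\theta^{3T}\ge1-3\delta T\ge3/4$. From (4.1) and (4.2), we obtain

$$\bar t_1\ge\delta^{-7}\bar z_G-\bar s\ge\tfrac34-8\delta\ge\tfrac12,\qquad f_2(\bar x)\le8\delta-\tfrac32\le-1.$$

Finally, Proposition 2.1 and (4.2) give $\|x^k-\bar x\|\le8\exp(-k/(2\kappa))$, which is less than $1/5$ for $k\ge8\kappa$. □

## 5. Lower Bounds for Predicting the Limit

We begin with exact questions about a single problem.

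**Theorem 5.1.** *There are $\kappa$ and one problem in $\mathcal Q(\kappa)$, with two objectives and rational coefficients, for which the following question is undecidable: given a rational strictly feasible point $x^0$, does Algorithm 1 converge to the origin? Equivalently, does $f_1(x^k)$ converge to $\min_Xf_1$?*

*Proof.* Apply Example 3.2 to a universal Turing machine, and fix a rational $\delta\le\delta_0$. The point $x^0(\xi)$ is rational and can be computed from the input word. By Theorem 4.1, the limit differs from the origin exactly when the machine accepts the word, which is undecidable. The two questions are equivalent by Lemma 4.1. □

When the problem may vary, even a coarse approximation is intractable. For fixed $n$ and $p$, let $\mathrm{LIMIT}(n,p)$ be the following task.

- The input consists of an integer $\kappa$, a rational problem in $\mathcal Q(\kappa)$ with $n$ variables, two objectives and $p$ constraints, and a rational strictly feasible starting point. All numbers are written in binary.
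- It is promised that the iterates have norm at most $4$.
- The output is a rational point within distance $1/5$ of the limit of Algorithm 1.

**Theorem 5.2.** *The following assertions hold.*

1. *For some fixed $n$ and $p$, $\mathrm{LIMIT}(n,p)$ is EXPTIME-hard under polynomial-time reductions.*
2. *For some fixed $n$ and $p$, there is no $\varepsilon>0$ for which a deterministic multitape Turing machine solves $\mathrm{LIMIT}(n,p)$ in time $\kappa^{1-\varepsilon}$ times a polynomial in the input size.*

*Both assertions remain true if the task is to approximate $\lim_kf_2(x^k)$ within $1/5$.*

*Proof.* Suppose that a machine $M$ decides a language in time $O(2^{N^d})$ on words of length $N$, where $d$ is a positive integer. Use the circuit of Example 3.2, which fixes $n$ and $p$. Take

$$\delta=2^{-N^d-N_0},$$

where the constant $N_0$ is so large that $\delta\le\delta_0$ and $T(\xi)\le1/(12\delta)$ for all accepted words.

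The number $\kappa=2/\delta$, the problem $(P_\delta)$ and the point $x^0(\xi)$ can be written down in time polynomial in $N$. The promise holds by (4.2). By Theorem 4.1, a rejected word gives $\bar x=0$ and $f_2(\bar x)=0$. An accepted word gives $\|\bar x\|\ge1/2$ and $f_2(\bar x)\le-1$. Either approximation therefore decides the language. Choosing an EXPTIME-complete language proves Item 1.

By the time hierarchy theorem [1, Theorem 3.1], some language is decidable in time $O(2^N)$ but not in time $O(2^N/N^2)$. For this language we take $d=1$, so that $\kappa=O(2^N)$. A machine as in Item 2, where we may assume $\varepsilon<1$, would decide it in time $2^{(1-\varepsilon)N}N^{O(1)}$. This is a contradiction. □

The last result describes how the limit depends on the starting point. It also gives a lower bound for computation with real numbers. An algebraic computation tree performs arithmetic operations, square roots and sign tests at unit cost. Ben-Or [3] proved that a tree deciding membership in a subset of $\mathbb R$ with $K$ connected components has height $\Omega(\log K)$ as $K\to\infty$.

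**Theorem 5.3.** *For all sufficiently large $\kappa$, there is a problem in $\mathcal Q(\kappa)$ with $13$ variables, two objectives, a fixed number of constraints and coefficients $O(\kappa^7)$, together with a segment $S$ of strictly feasible points, having the following properties. Put $N=\lfloor\kappa/24\rfloor-1$.*

1. *There are $2^N$ points, in order along $S$, whose limits are alternately equal to the origin and of norm at least $1/2$. Two consecutive ones are at distance at most $4^{-N}$.*
2. *Every algebraic computation tree that approximates the limit within $1/5$ for all starting points in $S$ has height $\Omega(\kappa)$.*
3. *From every starting point in $S$, Algorithm 1 is within $1/5$ of its limit after $\lceil8\kappa\rceil$ iterations.*

*Proof.* Use Example 3.1 and $\delta=2/\kappa$. Here $r=2$ and $G=3$, so $n=13$. For $\lambda\in[0,1/4]$, we have $Z(1,\lambda)=(0,4\lambda,0)$. Thus the formula for $x^0(1,\lambda)$ is an injective affine function of $\lambda$, with slope $O(\delta^7)$. Let $S$ be its image.

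The inputs $(1,0)$ and $(1,1/4)$ are admissible. By convexity, all points of $S$ are strictly feasible and satisfy $f_1\le8\delta$. Hence (4.2) holds for all iterates started in $S$, and Proposition 2.1 gives Item 3.

The map $\psi$ sends each of $[0,1/4]$ and $[3/4,1]$ affinely onto $[0,1]$. Consequently, the set

$$\{\lambda\in[0,1/4]\mid\psi^k(\lambda)\in[0,1]\text{ for }k\le N\}$$

consists of $2^{N-1}$ disjoint intervals of length $4^{-N}$. The map $\psi^N$ sends each of them affinely onto $[0,1]$.

The left endpoint of such an interval is sent to $0$ or $1$, and afterwards stays at $0$. It gives an admissible input with $T=\infty$. The midpoint is sent to $1/2$, then to $2$, and then to $0$. It gives an admissible input with $T=N+1\le1/(12\delta)$. Theorem 4.1 now proves Item 1.

Given a tree as in Item 2, add a bounded number of operations that reject $\lambda\notin[0,1/4]$, compute $x^0(1,\lambda)$, and test whether the output has norm greater than $1/4$. The resulting tree accepts all the midpoints and rejects all the left endpoints. Its accepted set has at least $2^{N-1}$ components, so Ben-Or's theorem proves Item 2. □

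**Remark 5.1.** The problems $(P_\delta)$ themselves are easy to solve. By (4.3), the set $X$ lies in a ball of radius $O(\sqrt\kappa)$, and it contains a ball of radius $\Omega(\kappa^{-7})$ around $(s,w)=(1,0)$. The minimizer over $X$ of the strongly convex improvement function $\max_i\{f_i(x)-f_i(x^0)\}$ is a Pareto minimum with values at most $f(x^0)$. For rational data, the ellipsoid method [13] approximates it in time polynomial in the input size and the number of digits required. The lower bounds concern the particular Pareto minimum that Algorithm 1 selects.

**Remark 5.2.** Every function in $(P_\delta)$ has largest Hessian eigenvalue exactly $1$, so the algorithm uses the smallest valid Lipschitz constants. The same iteration also arises from the DC approximations of [9, Example 3.3], if each function $\varphi$ is written as $\frac12\|x\|^2-(\frac12\|x\|^2-\varphi(x))$.

## 6. Conclusion

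For strongly convex quadratic problems with a Slater point, the cluster point theorem of [9] improves to linear convergence to a Pareto minimum. It cannot be improved further to an efficiently computable description of that minimum, even with two objectives and fixed numbers of variables and constraints. Equality of the limit with a given point is undecidable, and approximation within $1/5$ is EXPTIME-hard. In the algebraic model, the number of operations needed can be of the same order as the number of iterations of the method.

These are worst-case results for the exact iteration. They make no claim about generic data or about the iteration with rounding errors. We have not shown that the approximation problem belongs to EXPTIME. The construction also relies on the approximated constraints, and we do not know whether the same lower bounds hold for unconstrained problems.
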